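# Learning Almost-Minimal Weighted Automata over Finitely Generated Domains: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aristote, van Gool, Petrişan and Shirmohammadi showed that weighted automata over the ring of integers of a number field can be learned in polynomial time with at most one state more than the minimum. Assuming $\mathsf P\ne\mathsf{NP}$, we determine all finitely generated integral domains that admit a guarantee of this kind.

Over every finitely generated regular domain of dimension $d\le 2$, we give a deterministic polynomial-time learner whose hypotheses have at most $n+d$ states, where $n$ is the rank of the target. This covers number rings, and also $\mathbb Z[x]$, $\mathcal O_K[x]$ and $\mathbb F_q[x,y]$. Over every Noetherian domain that is not regular of dimension at most two, approximating the minimal number of states within a certain constant factor is NP-hard, already for two letters. This includes all non-maximal orders in number fields. We also characterize the Noetherian almost-strong Fatou domains, answering a question of the same authors.

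**Index Terms:** active learning, weighted automata, minimization, Fatou rings, projective modules, hardness of approximation.

## I. Introduction

Angluin [1] proved that a deterministic finite automaton can be identified in polynomial time with the help of a teacher who answers membership and equivalence queries. Her algorithm has a second property that is as useful as its speed: the automaton it finds is minimal.

Both properties carry over to automata weighted in a field [2]. For weights in a ring, progress has been gradual. Van Heerdt, Kupke, Rot and Silva [3] gave a terminating learner over principal ideal domains. Buna-Marginean, Cheval, Shirmohammadi and Worrell [4] learned minimal automata over $\mathbb Z$ and $\mathbb Q[x]$ in polynomial time, by translating the hypotheses of a learner for the field of fractions. A recent approach over semirings relies on SMT solvers [6].

The work closest to ours is by Aristote, van Gool, Petrişan and Shirmohammadi [5]. Over a number ring $\mathcal O_K$, they learn a target of rank $n$ in polynomial time with at most $n+1$ states, and they show that deciding exact minimality is as hard as the principal ideal problem. They note that their method does not apply to non-maximal orders. They also ask which rings other than Dedekind domains are *almost-strong Fatou*, meaning that passing from the field of fractions to the ring costs a bounded number of extra states.

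The following example indicates what changes outside Dedekind domains.

**Example 1.** Over $R=\mathbb Z[\sqrt{-3}]$, the matrix
$$\begin{pmatrix}2&1+\sqrt{-3}\\ 1-\sqrt{-3}&2\end{pmatrix}$$
has rank one. It is not the product of a column and a row, because the entries of the first row have no common non-unit divisor and $2\nmid 1-\sqrt{-3}$. Over a Dedekind domain, obstructions to such factorizations are ideal classes, and any number of them merge into one. The obstruction here is local, at the ideal $(2,1+\sqrt{-3})$. We will see that local obstructions add up.

### A. Overview of Main Results

Let $R$ be a domain with field of fractions $K$. For $L:\Sigma^*\to R$, let $s_R(L)$ be the least number of states of an $R$-weighted automaton computing $L$. The *rank* of $L$ is $s_K(L)$, which is at most $s_R(L)$.

Fix a finitely generated ring $R_0$. We allow the ring of weights $R$ to be part of the input, as a free $R_0$-module of finite rank with a multiplication *table*. A single finitely generated ring is the case $R=R_0$.

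**Theorem 2.** *Given a table for a regular domain $R$ of dimension $d\le2$, weighted automata over $R$ can be learned exactly by a deterministic algorithm. Its running time is polynomial in the size of the table, the size of the target automaton, and the length $m$ of the longest counterexample. If the target has rank $n$, then:*

1. *every hypothesis, including the output, is an $R$-weighted automaton with at most $n+d$ states;*
2. *there are at most $n+1$ equivalence queries;*
3. *the number of value queries is polynomial in the two sizes and $\log m$.*

The setting of [5] is the case $R_0=\mathbb Z$, $d=1$, for which we need only the multiplication table of an integral basis. Taking $R_0=\mathbb Z[x]$ gives $\mathcal O_K[x]$, uniformly in the number field. Other examples are $\mathbb Z[x,x^{-1}]$ and the coordinate rings of smooth affine surfaces over finite fields. The bound $n+2$ is attained (Example 11). The exponent in the running time depends on $R_0$.

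The running time in [5] is stated in terms of $\log m$. We count bit operations, including those needed to read a counterexample, and so we charge $m$. Our learner uses a long counterexample only to shorten it, with $\mathrm{poly}(n)\log m$ evaluations. The bounds on all its other work are independent of $m$.

The hypothesis on $R$ cannot be weakened.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. Let $R$ be a Noetherian domain that is not regular of dimension at most two. Given an integer $N$ and an $R$-weighted automaton over two letters computing $L$, it is NP-hard to distinguish $s_R(L)=N$ from $s_R(L)>(1+\gamma)N$. The weights can be restricted to a fixed finite subset of $R$.*

**Corollary 4.**

1. *A Noetherian domain is almost-strong Fatou if and only if it is regular of dimension at most two.*
2. *Assume $\mathsf P\ne\mathsf{NP}$. A finitely generated domain $R$ has a polynomial-time learner whose hypotheses all have at most $s_R(L)+O(1)$ states if and only if $R$ is regular of dimension at most two.*

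In particular, almost-minimal learning extends from $\mathbb Z$ to $\mathbb Z[x]$, but to neither $\mathbb Z[x,y]$ nor any non-maximal order.

Several ingredients come from earlier work. The reduction to the field of fractions follows [4], [5]. Rouchaleau and Sontag [7] related minimal realizations of linear systems over Noetherian domains to reflexive modules. The mere existence of an automaton with $n+d$ states follows from this idea and Forster's bound on numbers of generators [8].

Our main algorithmic step is to attain Forster's bound in polynomial time (Theorem 14). Constructive proofs of the bound are known [9], as is a polynomial-time algorithm for cyclic modules over finite rings [10], but we know of no earlier polynomial bound in dimension two. We use Aschenbrenner's degree bounds [11], the rank-preserving matrices of Gabizon and Raz [12], and the band matrices studied by Borcea, Shapiro and Shapiro [13]. One gadget for Theorem 3 is the $3\times3$ skew-symmetric matrix, the standard example separating commutative from noncommutative rank [14].

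### B. Guide to the paper

Section II collects the algebraic tools, and Section III relates states to generators of a projective module. Section IV reduces learning to a transformation of automata, which Section V implements in polynomial time. Section VI gives the lower bounds and is largely independent of the rest. Proofs omitted from the main text are in the appendices.

## II. Primer on effective commutative algebra

Rings of weights are commutative with unit, and dimension means Krull dimension. We use the following standard facts; see [15] for background.

- A regular domain is by definition Noetherian. It is the intersection of its localizations at the height-one primes $\mathfrak p$, which are discrete valuation rings with valuations $v_{\mathfrak p}$.
- Over a regular domain of dimension at most two, the kernel of a map between finitely generated free modules is projective.
- The dimension of a finitely generated domain $R$ is the transcendence degree of its field of fractions, plus one in characteristic zero. Its primes satisfy $\operatorname{ht}\mathfrak p+\dim R/\mathfrak p=\dim R$.
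- A finitely generated ring is finite if and only if it has dimension at most zero.

Write $R_0=\mathbb Z[X_1,\dots,X_r]/I_0$ and $R=R_0\omega_1\oplus\dots\oplus R_0\omega_g$, with $\omega_1=1$. An element of $R$ is encoded by $g$ integer polynomials, written densely with binary coefficients. The table lists the products $\omega_i\omega_j$. Ideals are given by generators. All polynomial bounds may depend on the size of the table.

Under multiplication, degrees and logarithms of $\ell_1$-norms are subadditive, up to a term bounded by the size of the table. Hence iterated matrix products over $R$ take polynomial time. So do determinants, adjugates and characteristic polynomials, which reduce to such products [16]. The same holds with a bounded number of extra indeterminates.

**Lemma 5.** *In polynomial time one can decide whether a linear system over $R$ is solvable, find a solution if so, and compute generators for the kernel of a matrix.*

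For a domain $R$ we can therefore test equality, test whether a fraction lies in $R$, and do linear algebra over $K$ by Cramer's rule.

In the next three lemmas, $R$ is a regular domain of dimension $d\le2$ given by a table.

**Lemma 6.** *For $a\in R\setminus\{0\}$, the number $\nu(a)=\sum_{\operatorname{ht}\mathfrak p=1}v_{\mathfrak p}(a)$ is polynomially bounded in the size of $a$.*

**Lemma 7.** *Given an ideal $J$ and $f\in R$, one can decide in polynomial time whether $S=(R/J)[1/f]$ is finite. If it is, then $\log|S|$ is polynomially bounded and $R\to S$ is onto. One can then compute, in polynomial time, a presentation of the additive group of $S$, its multiplication, and images and preimages under $R\to S$.*

We will *split* a finite ring $S$ along an element $a$ as follows. Take an integer $\lambda\ge\max(1,\log_2|S|)$ and solve $a^\lambda=a^{2\lambda}y$. Then $e=a^\lambda y$ is idempotent, and $a$ is a unit in $eS$ and nilpotent in $(1-e)S$. Repeated splitting produces at most $\log_2|S|$ nonzero factors. No integer is ever factored.

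**Lemma 8.** *Suppose that $S=(R/J)[1/f]$ has dimension at most $k$, where $1\le k\le d$, and that $\Phi\in R[U]$ is nonzero modulo every prime of $S$. Then one can find in polynomial time some $u\in R$ with $\dim S/(\Phi(u))\le k-1$.*

## III. Minimal weighted automata and projective modules

An *$R$-automaton* with $s$ states consists of a row $\alpha\in R^s$, matrices $M_\sigma\in R^{s\times s}$ for $\sigma\in\Sigma$, and a column $\beta\in R^s$. It computes $w\mapsto\alpha M_w\beta$, where $M_w$ is the product of the matrices of the letters of $w$. The rank of $L$ equals the rank over $K$ of its Hankel matrix $(L(uv))_{u,v\in\Sigma^*}$.

Let $R$ be any regular domain of dimension $d\le2$, and let $L:\Sigma^*\to K$ have rank $n\ge1$. Choose words $u_1,\dots,u_n$ and $v_1=\varepsilon,v_2,\dots,v_n$ such that $H=(L(u_iv_j))$ is nonsingular. Put
$$\operatorname{row}(w)=(L(wv_1),\dots,L(wv_n)),\qquad M_\sigma=H^{-1}\,(L(u_i\sigma v_j))_{i,j}.\tag{1}$$
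Then $\operatorname{row}(w\sigma)=\operatorname{row}(w)M_\sigma$ and $L(w)=\operatorname{row}(w)\mathbf e_1$, where $\mathbf e_1$ is the first unit column. From a $K$-automaton with $s$ states, the classical minimization algorithm [17] finds such words, of length less than $s$, by polynomially many rank computations.

Let $W$ be a set of words that contains $\varepsilon$ and the $u_i$, and such that $\operatorname{row}(w)\in R^n$ for all $w\in W$. Let $N_W\subseteq R^n$ be the module generated by these rows, and define a module of columns
$$P_W=\{c\in K^n:\operatorname{row}(w)c\in R\text{ for all }w\in W\}.$$
Call $W$ *closed* if $\operatorname{row}(w\sigma)c\in R$ for all $w\in W$, $\sigma\in\Sigma$ and $c\in P_W$.

**Proposition 9.** *The module $P_W$ is finitely generated projective of rank $n$. If $W$ is closed, any $s$ generators of $P_W$ yield an $R$-automaton for $L$ with $s$ states.*

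*Proof.* We have $P_W\cong\operatorname{Hom}(N_W,R)$. Dualizing a finite presentation of $N_W$ exhibits $P_W$ as the kernel of a map of finitely generated free modules, so it is projective.

Let the generators be the columns of a matrix $C$. Closedness gives $M_\sigma P_W\subseteq P_W$, and $\mathbf e_1\in P_W$. We can therefore solve $M_\sigma C=CM'_\sigma$ and $\mathbf e_1=C\beta'$ over $R$. The row $\alpha'=\operatorname{row}(\varepsilon)C$ has entries in $R$, and $\alpha'M'_w\beta'=L(w)$. ∎

Forster's theorem [8] implies that a finitely generated projective module of rank $n$ over a Noetherian ring of dimension $d$ has $n+d$ generators. Taking $W=\Sigma^*$ gives:

**Corollary 10.** *If $L$ takes values in $R$, then $s_R(L)\le n+d$.*

**Example 11.** Let $R$ be the coordinate ring of the complement of the curve $(x^2+y^2)^2+z^4=0$ in the projective plane over $\mathbb F_3$. This ring is regular of dimension two, and some $L$ of rank $3$ has $s_R(L)=5$. See Appendix B.

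## IV. Learning and its reduction to a transformation problem

The teacher holds an $R$-automaton computing $L$. A *value query* on $w$ returns $L(w)$. Its encoding has size polynomial in $|w|$ and the size of the automaton, as it does when the teacher evaluates the automaton. An *equivalence query* submits an $R$-automaton, and the teacher either accepts it or returns a word on which it is wrong.

As in [4], [5], we learn over $K$ and translate each hypothesis. The translation is constructed in Section V.

**Proposition 12.** *For $R$ as in Theorem 2, there is a polynomial-time procedure* Transform *that takes a $K$-automaton of rank $k$ and returns either a word whose value is not in $R$, or an equivalent $R$-automaton with at most $k+d$ states.*

This alone does not give a polynomial-time learner. The length of the word returned depends on the bit size of the hypothesis, and it affects the bit size of the next hypothesis. The following lemma prevents this growth from compounding.

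**Lemma 13.** *Let $L$ have rank $n\ge1$, and let $z$ be a counterexample to a $K$-automaton with at most $n$ states. Without knowing $n$, one can find a counterexample of length less than $4n$, using $O(n^3\log(|z|+2))$ value queries and evaluations of the automaton on words no longer than $z$.*

*Proof of Theorem 2.* We adapt the learner of [2]. First submit the automaton with no states. If it is rejected, shorten the counterexample to a word $u_1$ by Lemma 13, and put $v_1=\varepsilon$.

At stage $k$ we have words $u_1,\dots,u_k$ and $v_1,\dots,v_k$ such that $H=(L(u_iv_j))$ is nonsingular, so $k\le n$. Define $\operatorname{row}$ and $M_\sigma$ by (1), with $k$ in place of $n$. Apply Transform to the automaton $(\operatorname{row}(\varepsilon),(M_\sigma),\mathbf e_1)$. If it returns a word, that word is a counterexample, since $L$ takes values in $R$. Otherwise submit the resulting automaton, which has at most $k+d$ states, and stop if it is accepted.

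Shorten the counterexample to a word $z$. Since $\operatorname{row}(\varepsilon)M_z\ne\operatorname{row}(z)$, some prefix $w\sigma$ of $z$ and some $j$ satisfy
$$L(w\sigma v_j)-(\operatorname{row}(w)M_\sigma)_j\ne0 .$$
Put $u_{k+1}=w$ and $v_{k+1}=\sigma v_j$. The displayed element is the Schur complement of $H$ in the enlarged matrix, which is therefore nonsingular.

There are at most $n$ stages, and hence at most $n+1$ equivalence queries. Throughout, $|u_i|<4n$ and $|v_j|<n$. So the inputs to Transform obey one polynomial size bound, independent of the stage and of $m$. The bounds on time and value queries now follow from Proposition 12 and Lemma 13. ∎

## V. Polynomial-time algorithm over regular domains of dimension at most two

Throughout this section, $R$ is as in Theorem 2.

### A. Computing a small generating set

**Theorem 14.** *Given generators of a projective module $P\subseteq K^n$ of rank $n$, one can compute $n+d$ generators of $P$ in deterministic polynomial time.*

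The usual proofs of Forster's theorem treat one generator at a time, and each step may increase bit sizes polynomially. We instead recurse on the dimension, so the recursion has depth at most two. At each level all generators are corrected at once, using at most three parameters.

The first lemma provides a basis away from a hypersurface. It is a form of the lemma of Gabizon and Raz [12].

**Lemma 15.** *Let $E\in R^{\ell\times\ell}$ have rank $n$ modulo every prime, and let $V(U)=(U^{ij})_{1\le i\le n,\,1\le j\le\ell}$. Then $F(U)=\det\big(V(U)\,E\,V(U)^{\mathsf T}\big)$ is nonzero modulo every prime.*

The second controls the correction. For $\tau=(\tau_0,\dots,\tau_k)$, let $T(\tau)$ be the $(n+k)\times n$ matrix whose $(i,j)$ entry is $\tau_{i-j}$ if $0\le i-j\le k$, and zero otherwise. Over $\mathbb C$, a pencil $A+T(\tau)$ loses rank at only finitely many points [13]. We need an effective version over $R$.

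**Lemma 16.** *Let $k\le2$, $A\in R^{(n+k)\times n}$ and $D=\binom{n+k}{k+1}$. One can compute in polynomial time monic polynomials $\chi_0,\dots,\chi_k\in R[U]$ of degree $D$ such that each $\chi_e(\tau_e)$ lies in the ideal of $R[\tau]$ generated by the $n\times n$ minors of $A+T(\tau)$.*

*Proof of Theorem 14.* Write the given generators as the rows of an $\ell\times n$ matrix $G$. By Lemma 5, compute a matrix $Y$ whose rows generate the left kernel of $G$ over $R$, and solve
$$EG=G,\qquad YE=0$$
for $E\in R^{\ell\times\ell}$. A solution exists because $R^\ell\to P$ splits. Any solution is idempotent and has the same left kernel as $G$. Thus $v\mapsto vG$ maps the row module of $E$ isomorphically onto $P$, and we may assume that $P$ is this row module. The matrix $E$ has rank $n$ modulo every prime.

Call a matrix *good on* an ideal $J$ if its rows lie in $P$ and it has rank $n$ modulo every maximal ideal containing $J$. By Nakayama's lemma, the rows of a matrix that is good on $(0)$ generate $P$. We prove by induction on $k\le d$:

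> Given $J$ with $\dim R/J\le k$, one can compute in polynomial time a matrix with $n+k$ rows that is good on $J$.

*The case $k=0$.* The ring $R/J$ is finite, and we compute in it by Lemma 7. Run Gaussian elimination on $E$. Before each pivot step, split the ring so that in each factor all remaining entries are units or nilpotent. In each factor, pivot on a unit if there is one. The process stops after exactly $n$ pivots, since $E$ has rank $n$ modulo every maximal ideal.

In each factor, take the $0$–$1$ matrix that selects the pivot rows. Combine these into one matrix over $R/J$ and lift it to $C\in R^{n\times\ell}$. Then $CE$ is good on $J$.

*The case $k\ge1$.* With $F$ and $D$ as in Lemmas 15 and 16, put
$$\Psi(U)=\prod_{0\le i<j\le D}(U^i-U^j).$$
The product $F\Psi$ is nonzero modulo every prime. Lemma 8 gives $u\in R$ such that $f=F(u)\Psi(u)$ satisfies $\dim R/(J+(f))\le k-1$. By induction, compute a matrix that is good on $J+(f)$. Append a zero row to obtain a matrix $Q_0$ with $n+k$ rows.

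Put $V=V(u)$ and $Z=\Psi(u)\operatorname{adj}(VEV^{\mathsf T})\,VE$. The rows of $Z$ lie in $P$, and $ZV^{\mathsf T}=fI$. We look for a good matrix of the form
$$Q=Q_0+f\,T(t)\,Z,\qquad t\in R^{k+1}.$$
Whatever $t$ is, $Q$ has rank $n$ modulo the maximal ideals that contain $J+(f)$. The other maximal ideals containing $J$ correspond to those of $S=(R/J)[1/f]$. For these we use
$$QV^{\mathsf T}=A+T(f^2t),\qquad A=Q_0V^{\mathsf T}.$$
Apply Lemma 16 to $A$. It suffices to choose $t$ so that the elements $\chi_e(f^2t_e)$ generate the unit ideal of $S$.

Each polynomial $\chi_e(f^2U)$ has a unit of $S$ as its leading coefficient. So $k$ applications of Lemma 8 give $t_0,\dots,t_{k-1}$ for which
$$S'=S/\big(\chi_0(f^2t_0),\dots,\chi_{k-1}(f^2t_{k-1})\big)$$
is finite. Since $\Psi(u)$ divides $f$, the elements $1,u,\dots,u^D$ are distinct modulo every maximal ideal of $S'$. Modulo each such ideal, one of them is therefore not a root of $\chi_k(f^2U)$.

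Split $S'$ along all the elements $\chi_k(f^2u^i)$. In each factor one of them is a unit; choose the corresponding $u^i$. Combine these choices and lift the result to $t_k\in R$. Then $\chi_k(f^2t_k)$ is a unit of $S'$, as required.

The whole construction composes a bounded number of polynomial-time steps. ∎

### B. The procedure Transform and its complexity

The input is a $K$-automaton computing a function $L$ of rank $n$. If $n=0$, return the automaton with no states. Otherwise:

1. Compute the data (1), and set $W=\{\varepsilon,u_1,\dots,u_n\}$.
2. If $L(wv_j)\notin R$ for some $w\in W$ and some $j$, return $wv_j$.
3. Compute generators of $P_W$. If $\operatorname{row}(w\sigma)c\notin R$ for some $w\in W$, $\sigma\in\Sigma$ and generator $c$, add $w\sigma$ to $W$ and go to step 2.
4. Compute $n+d$ generators of $P_W$ by Theorem 14, and return the automaton of Proposition 9.

In contrast to [4], [5], the procedure need not reach the full forward module $N_{\Sigma^*}$. It stops once there is no progress at any height-one prime.

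*Proof of Proposition 12.* Correctness follows from Proposition 9. Once step 2 has been passed, $\delta=\det H$ is a nonzero element of $R$. Consider
$$\sum_{\operatorname{ht}\mathfrak p=1}\operatorname{length}\big(R_{\mathfrak p}^n/(N_W)_{\mathfrak p}\big).$$
This sum is initially at most $\nu(\delta)$. If step 3 adds $w\sigma$, then $\operatorname{row}(w\sigma)c\notin R_{\mathfrak p}$ for some height-one prime $\mathfrak p$, and hence $\operatorname{row}(w\sigma)\notin(N_W)_{\mathfrak p}$. So either step 2 now returns, or the sum decreases.

By Lemma 6, the number of iterations and the lengths of the words in $W$ are polynomially bounded. Each iteration recomputes its data from these words and the input, so bit sizes are polynomially bounded too.

Finally, $HP_W\subseteq R^n$ gives $\delta P_W\subseteq R^n$. Hence
$$\delta P_W=\{c\in R^n:\operatorname{row}(w)c\in\delta R\text{ for all }w\in W\}.$$
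This is the projection of a kernel, so Lemma 5 computes its generators. The remaining steps are covered by Lemma 5 and Theorem 14. ∎

## VI. Hardness over all other Noetherian domains

Let $R$ be a Noetherian domain that is not regular of dimension at most two. A matrix *factors through* $S^\rho$ if it is a product of two matrices over $S$ with inner dimension $\rho$. Given $x_1,x_2,x_3\in R$, a set $I\subseteq\{1,2,3\}$ and $\xi\in\{0,1\}^3$, write
$$x(I)=\prod_{t\in I}x_t,\qquad x^\xi(I)=\prod_{t\in I}x_t^{\xi_t}.$$

### A. Clauses as matrices

The next lemma encodes a clause whose only falsifying assignment is $\eta$.

**Lemma 17.** *There are a maximal ideal $\mathfrak m$, elements $x_1,x_2,x_3\in\mathfrak m$ that are pairwise linearly independent in $\mathfrak m/\mathfrak m^2$, and $\rho\in\{1,2\}$, with the following property. For each $\eta\in\{0,1\}^3$ there are $(\rho+1)\times(\rho+1)$ matrices $G(\xi)$ over $R$, for $\xi\in\{0,1\}^3$, and sets $I_i,J_j\subseteq\{1,2,3\}$, such that:*

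1. *$G(\xi)$ has rank $\rho$ over $K$, and $G(\xi)_{ij}=G(0)_{ij}\,x^\xi(I_i)/x^\xi(J_j)$;*
2. *if $\xi\ne\eta$, then $G(\xi)$ factors through $R^\rho$;*
3. *$G(\eta)$ does not factor through $\hat R^\rho$, where $\hat R$ is the $\mathfrak m$-adic completion.*

The ring $\hat R$ need not be a domain. By flatness, however, nonzero elements of $R$ are not zero divisors in $\hat R$.

### B. Formulas as automata

Call a 3CNF formula *typed* if each variable has a type in $\{1,2,3\}$, each clause has one literal of each type, and each variable occurs in at most $11$ clauses. Let $\operatorname{unsat}(\varphi)$ be the least number of clauses of $\varphi$ falsified by an assignment.

Given a typed formula $\varphi$, we build a directed graph. For each clause $C$, take $G_C$, $I_i$, $J_j$ from Lemma 17 and create:

- eight *cube vertices* $(C,I)$, for $I\subseteq\{1,2,3\}$, of which $(C,\emptyset)$ is the *root*;
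- for each $t\notin I$, an *up edge* $(C,I)\to(C,I\cup\{t\})$ and a *down edge* back, both of type $t$;
- a vertex $(C,*)$, with an edge $(C,I_i)\to(C,*)$ for each row $i$ of $G_C$ and an edge $(C,*)\to(C,J_j)$ for each column $j$.

Identify $(C,\{t\})$ with $(C',\{t\})$ whenever $C$ and $C'$ have the same variable of type $t$. Put $n_v=1$ for cube vertices and $n_v=\rho$ for the others, and let $N=\sum_vn_v$. The alphabet consists of the edges and one letter $e_v$ for each vertex $v$.

A *labelling* gives each vertex a width $s_v$, each edge $v\to v'$ an $s_v\times s_{v'}$ matrix, and each root an initial row and a final column. It assigns a value to each path from a root to a root. It also defines an automaton with $\sum_v s_v$ states, in which $e_v$ acts as the projection onto the block of $v$.

Each truth assignment defines a labelling over $R$. Let $\xi$ be its restriction to $C$.

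- Cube vertices have width one, and the initial and final weights are $1$.
- Up edges of type $t$ have weight $x_t^{1-\xi_t}$, and down edges have weight $x_t^{\xi_t}$.
- Write $G_C(\xi)=BB'$, with inner dimension $\rho$ if $C$ is satisfied and $\rho+1$ otherwise. The edges into $(C,*)$ carry the rows of $B$, and the edges out of it carry the columns of $B'$.

All these automata compute the same function $L_\varphi$. To see this, put $p(C,I)=x^\xi(I)$, which respects the identifications. Consider a step from a cube vertex $v$ to a cube vertex $v'$, either along one edge or through $(C,*)$. Its weight is $p(v)/p(v')$ times its weight for the all-zero assignment. These factors cancel along a path between roots.

Let $\mathcal A_\varphi$ be the automaton of the all-zero assignment. Its weights lie in a fixed finite set.

### C. Counting states

An arbitrary automaton for $L_\varphi$ need not come from a labelling. We recover one by lifting idempotents. For $L:\Sigma^*\to\hat R$, extended linearly, the *syntactic algebra* is the quotient of the free algebra $\hat R\langle\Sigma\rangle$ by the ideal of those $q$ with $L(uqv)=0$ for all words $u,v$.

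**Lemma 18.** *Let an $\hat R$-automaton with $s$ states compute $L$, and let $\Lambda$ be the $\hat R$-algebra generated by its transition matrices. The syntactic algebra is a quotient of $\Lambda$, through which $M\mapsto\alpha M\beta$ factors. Any finite family of orthogonal idempotents in this quotient lifts to orthogonal idempotents $f_i\in\Lambda$. Moreover $f_i=U_iV_i$ with inner dimensions $s_i$ satisfying $\sum_is_i\le s$.*

**Proposition 19.** *For every typed formula $\varphi$,*
$$s_K(L_\varphi)\le N,\qquad N+\tfrac1{11}\operatorname{unsat}(\varphi)\le s_{\hat R}(L_\varphi)\le s_R(L_\varphi)\le N+\operatorname{unsat}(\varphi).$$

The alphabet can be reduced without changing the ratio between these bounds.

**Lemma 20.** *From an $R$-automaton for $L$ over $\Sigma$, one can build in polynomial time an $R$-automaton over two letters, with no new weights except $0$ and $1$, whose function $L'$ satisfies*
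$$\ell\,s_{\hat R}(L)\le s_R(L')\le\ell\,s_R(L),\qquad \ell=2|\Sigma|+3 .$$

Theorem 3 and Corollary 4 follow by combining these statements with the hardness of approximating bounded-occurrence 3SAT [18]; see Appendix D.

## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation* 75, 1987.

[2] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio, "Learning functions represented as multiplicity automata," *J. ACM* 47, 2000.

[3] G. van Heerdt, C. Kupke, J. Rot and A. Silva, "Learning weighted automata over principal ideal domains," *FoSSaCS*, 2020.

[4] A. Buna-Marginean, V. Cheval, M. Shirmohammadi and J. Worrell, "On learning polynomial recursive programs," *Proc. ACM Program. Lang.* 8 (POPL), 2024.

[5] Q. Aristote, S. van Gool, D. Petrişan and M. Shirmohammadi, "Learning weighted automata over number rings, concretely and categorically," arXiv:2504.16596, 2025.

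[6] T. Ferreira, K. Batz and A. Silva, "SMT-based active learning of weighted automata," arXiv:2605.07758, 2026.

[7] Y. Rouchaleau and E. D. Sontag, "On the existence of minimal realizations of linear dynamical systems over Noetherian integral domains," *J. Comput. System Sci.* 18, 1979.

[8] O. Forster, "Über die Anzahl der Erzeugenden eines Ideals in einem Noetherschen Ring," *Math. Z.* 84, 1964.

[9] H. Lombardi and C. Quitté, *Commutative Algebra: Constructive Methods*, Springer, 2015.

[10] H. W. Lenstra Jr. and A. Silverberg, "Determining cyclicity of finite modules," arXiv:1501.00183, 2015.

[11] M. Aschenbrenner, "Ideal membership in polynomial rings over the integers," *J. Amer. Math. Soc.* 17, 2004.

[12] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica* 28, 2008.

[13] J. Borcea, B. Shapiro and M. Shapiro, "On eigenvalues of rectangular matrices," arXiv:0711.3609, 2007.

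[14] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.* 52, 2004.

[15] H. Matsumura, *Commutative Ring Theory*, Cambridge University Press, 1986.

[16] S. J. Berkowitz, "On computing the determinant in small parallel time using a small number of processors," *Inform. Process. Lett.* 18, 1984.

[17] S. Kiefer, "Notes on equivalence and minimization of weighted automata," arXiv:2009.01217, 2020.

[18] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM* 45, 1998.

[19] R. Kannan and A. Bachem, "Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix," *SIAM J. Comput.* 8, 1979.

[20] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.

## Appendix A. Proofs for Section II

We use the following bounds [11, Theorems A and B]. Fix the number of variables. Let $f_0,\dots,f_k$ be integer polynomials of degree at most $e$, with coefficients of at most $h$ bits.

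- **(A)** If $f_0\in(f_1,\dots,f_k)$, then $f_0=\sum y_jf_j$ with $\deg y_j\le\mathrm{poly}(e,h)$.
- **(B)** The solutions of $\sum y_jf_j=0$ are generated by solutions of degree at most $\mathrm{poly}(e)$.

Over $\mathbb Q$, statement (A) holds with a bound $\mathrm{poly}(e)$. This is Hermann's theorem, also proved in [11]. None of these bounds depends on $k$.

The bounds extend to systems of $q$ equations, with polynomial dependence on $q$. Multiply equation $i$ by $Y^iZ^{q-i}$, for new variables $Y,Z$, and add the equations. Every solution of the system solves the sum. Conversely, setting $Y=Z=0$ in a solution of the sum gives a solution of the system.

**Proof of Lemma 5.** Expand the system in the basis $(\omega_i)$, and add unknown multiples of the generators of $I_0$ to each equation. This gives a system over $\mathbb Z[X]$. By (A) and (B) we may bound the degrees of the unknowns polynomially. What remains is an integer linear system of polynomial size, for which a solution and a kernel basis can be computed in polynomial time [19]. ∎

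**Proof of Lemma 6.** For each subset of the $X_i$ that is a transcendence basis of $K$ over its prime field, consider the subring $B$ it generates. These finitely many rings are polynomial rings of dimension $d$ over $\mathbb Z$ or $\mathbb F_p$, and they depend only on $R_0$.

Every height-one prime $\mathfrak p$ of $R$ contracts to a height-one prime of some such $B$. Indeed, $R$ is integral over $R_0$, so some of the $X_i$ form a transcendence basis of $\operatorname{Frac}(R/\mathfrak p)$. They are algebraically independent in $K$ as well: in characteristic zero, a relation could be taken with coprime integer coefficients and would survive modulo $\mathfrak p$. Extend them to a transcendence basis of $K$, and let $B$ be the corresponding ring. Then $B/(\mathfrak p\cap B)$ has the same characteristic and transcendence degree as $R/\mathfrak p$. It thus has dimension $d-1$, so $\mathfrak p\cap B$ has height one.

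Fix $B$ and a basis of $\operatorname{Frac}R_0$ over $\operatorname{Frac}B$. In this basis the $X_i$ act by fixed matrices, with a common denominator $\delta\in B$. The products of this basis with the $\omega_i$ form a basis of $K$. For a polynomially bounded $e$, multiplication by $\delta^ea$ on $K$ is then given by a matrix over $B$ of polynomial size. Its determinant $b\in B$ is nonzero and has polynomial size. By Cayley–Hamilton, $a$ divides $b$ in $R$.

The ramification indices of the extensions to $K$ of a discrete valuation of $\operatorname{Frac}B$ sum to at most $[K:\operatorname{Frac}B]=O(g)$. So the primes assigned to $B$ contribute to $\nu(a)$ at most $O(g)$ times the number of prime factors of $b$ in $B$, counted with multiplicity. That number is at most the degree of $b$ plus the bit size of a nonzero coefficient. ∎

**Proof of Lemma 7.** The ring $S=R[Y]/(J,1-fY)$ is a $\mathbb Z[X,Y]$-module with $g$ generators and a presentation matrix of polynomial size. Let $\mathfrak F$ be the ideal of its $g\times g$ minors. These have polynomially bounded degree, say at most $e$ with $e\ge1$, and polynomial bit size. The ideal $\mathfrak F$ annihilates $S$ and has the same radical as the annihilator.

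Suppose that $S$ is finite. Then so is $\mathbb Z[X,Y]/\mathfrak F$, and hence $1\in\mathfrak F\,\mathbb Q[X,Y]$. Hermann's bound expresses this as a linear system with polynomially many equations. Cramer's rule then gives a positive integer $c\in\mathfrak F$ of polynomial bit size. For each prime $p\mid c$, Bézout's inequality gives $\dim_{\mathbb F_p}\mathbb F_p[X,Y]/\mathfrak F\le e^{r+1}$. Therefore
$$|S|\le c^{\,g e^{r+1}}\le2^\lambda,$$
where $\lambda$ is a polynomial in the input size.

The inverse of $f$ in $S$ is a power of $f$, so $R\to S$ is onto. The subgroups spanned by the $X^\mu\omega_i$ with $|\mu|\le j$ increase strictly with $j$ until they equal $S$. So those with $|\mu|\le\lambda$ span $S$.

For a polynomially bounded $j\ge\lambda$, consider the lattice of integer relations in $S$ between the monomials $X^\mu Y^\kappa\omega_i$ of degree at most $j$. It has index at most $2^\lambda$, so its Hermite basis has entries at most $2^\lambda$. By (A), each basis relation follows from the presentation with multipliers of polynomial degree. The lattice is thus a projection of the kernel of an integer matrix of polynomial size, and can be computed. This gives the additive presentation. For suitable $j$, it also rewrites any given element, in particular a product, in terms of the spanning monomials. Coefficients can be reduced modulo $|S|$.

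To test finiteness, run this computation with $j=\lambda+1$. Accept if the relations found have finite index and express each monomial of degree $\lambda+1$ through monomials of lower degree. A finite $S$ is accepted. Conversely, the relations found always hold in $S$, so acceptance implies that $S$ is finite. ∎

**Proof of Lemma 8.** We need $\Phi(u)\notin\mathfrak q$ for each prime $\mathfrak q\supseteq J$ with $f\notin\mathfrak q$ and $\dim R/\mathfrak q=k$. We may assume $f\ne0$. If $k=d$, the only possible such prime is $(0)$. Otherwise $k=1$, $d=2$ and $J\ne0$. The primes in question then have height one and contain a nonzero generator of $J$. By Lemma 6, their number is at most some polynomially bounded $h\ge1$.

Take $M=h\deg\Phi+1$ and consider the candidates
$$u=b_0+X_1^{b_1}+\dots+X_r^{b_r},\qquad 1\le b_i\le M.$$
Each $\mathfrak q$ above is non-maximal. So either $R/\mathfrak q$ has characteristic zero, or some $X_i$ is transcendental over its prime field. Varying $b_0$ in the first case, or $b_i$ in the second, gives $M$ distinct values of $u$ modulo $\mathfrak q$. Thus the fraction of candidates with $\Phi(u)\in\mathfrak q$ is at most $\deg\Phi/M$, and some candidate works for all $\mathfrak q$.

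There are polynomially many candidates, and we test each. For $k=1$ the test is Lemma 7. For $k=2$ it is whether $J+(\Phi(u))\ne0$. ∎

## Appendix B. Proofs for Sections III and IV

**Proof of Example 11.** Write the quartic as $q=xq_1+yq_2+zq_3$ with cubic forms $q_i$. Then $E=(x,y,z)^{\mathsf T}(q_1,q_2,q_3)/q$ is an idempotent matrix of rank one over $R$. Its row module $P$ has first Chern class $\pm h$, where $h$ is the class of a line. Put $L(a_ib_j)=E_{ij}$, and let $L$ vanish on all other words.

The nonzero part of the Hankel matrix is block diagonal, with a unimodular row, the matrix $E$, and a unimodular column as blocks. So $L$ has rank $3$. The row module of this matrix is a direct summand of the ambient free module and is isomorphic to $R^2\oplus P$. An automaton with $s$ states factors the Hankel matrix through $R^s$. Projecting onto the summand then gives $s$ generators of $R^2\oplus P$.

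If $s\le4$, then $R^2\oplus P\oplus P'\cong R^4$ for some $P'$ of rank one. The Whitney formula [20] gives $h^2=0$ in the Chow group of zero-cycles of $\operatorname{Spec}R$. But $-1$ is not a square in any odd-degree extension of $\mathbb F_3$, so the removed curve has no closed point of odd degree. Degree modulo $2$ is therefore well defined on this Chow group, and $h^2$ has degree $1$. This contradiction and Corollary 10 give $s_R(L)=5$. ∎

**Proof of Lemma 13.** Start with $b=1$. While $|z|\ge b$, cut $z$ into $b$ nonempty blocks whose lengths differ by at most one, and try deleting each nonempty run of consecutive blocks. If some deletion gives a counterexample, replace $z$ by it. Otherwise double $b$.

The difference $\Delta$ between $L$ and the hypothesis is computed by a $K$-automaton with at most $2n$ states. Suppose $b\ge2n$. Among the $b+1$ configurations of this automaton at the block boundaries, one is a linear combination of earlier ones. Hence $\Delta(z)$ is a linear combination of the values of $\Delta$ on words that we try, and some deletion succeeds.

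So $b<4n$ throughout, and the final word has length less than $4n$. Each deletion removes at least $|z|/(2b)$ letters. There are thus $O(n\log(|z|+2))$ rounds, each with $O(n^2)$ trials. ∎

## Appendix C. Proofs for Section V

**Proof of Lemma 15.** Over the residue field of a prime, write $E=G_1G_2^{\mathsf T}$, where both factors are $\ell\times n$ of rank $n$. It suffices to show that $\det(V(U)G)\ne0$ for any such matrix $G$.

View the columns of $G$ as polynomials $g_j(U)=\sum_lG_{lj}U^l$. After column operations, their degrees satisfy $d_1<\dots<d_n$. The $(i,j)$ entry of $V(U)G$ is $g_j(U^i)$, which has degree $id_j$. By the rearrangement inequality, the diagonal term of the determinant has strictly larger degree than every other term. ∎

**Proof of Lemma 16.** We first show that the $n\times n$ minors of $T(\tau)$ are a $\mathbb Z$-basis of the forms of degree $n$; over $\mathbb C$ this is [13, Lemma 2]. The minor on rows $i_1<\dots<i_n$ has diagonal term $\prod_j\tau_{i_j-j}$. Each monomial of degree $n$ arises in this way exactly once.

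Give $\tau_e$ weight $e^2$. The term of a permutation $\pi$, if nonzero, has weight $\sum_j(i_{\pi(j)}-j)^2$, and this is uniquely minimized by the identity. So the matrix expressing the minors in the monomials is unitriangular. It has polynomial size because $k\le2$.

Let $\mathfrak I$ be the ideal of $n\times n$ minors of $A+T(\tau)$. The degree-$n$ parts of these minors are the minors of $T(\tau)$. Inverting the unitriangular matrix therefore rewrites each monomial of degree $n$, modulo $\mathfrak I$, as a polynomial of lower degree.

Let $\mathbf b$ be the column of the $D$ monomials of degree less than $n$. We obtain matrices $C_e\in R^{D\times D}$ with $\tau_e\mathbf b\equiv C_e\mathbf b\pmod{\mathfrak I}$. Let $\chi_e$ be the characteristic polynomial of $C_e$. Then $\chi_e(\tau_e)\mathbf b\equiv0$, and one entry of $\mathbf b$ is $1$. ∎

## Appendix D. Proofs for Section VI

**Proof of Lemma 17.** It suffices to treat $\eta=0$. For general $\eta$, use the matrices $G(\xi\oplus\eta)$, and replace each $I_i$ and $J_j$ by its symmetric difference with $\{t:\eta_t=1\}$. Property 1 is preserved.

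Every maximal ideal satisfies $\operatorname{ht}\mathfrak m\le\dim\mathfrak m/\mathfrak m^2$, with equality exactly when $R_{\mathfrak m}$ is regular. By the hypothesis on $R$, some $\mathfrak m$ therefore falls under one of the following two cases.

*Case 1: $\operatorname{ht}\mathfrak m=1$ and $\dim\mathfrak m/\mathfrak m^2=2$.* Let $x_1,x_2$ give a basis of $\mathfrak m/\mathfrak m^2$, and put $x_3=x_1+x_2$. The ideal $\mathfrak m$ is minimal over $x_1R$, so $\mathfrak m=(x_1R:w)$ for some $w\in R$. Then $\theta=w/x_1$ satisfies $\theta\mathfrak m\subseteq R$. Also $w\notin x_1R_{\mathfrak m}$, and so $w\notin x_1\hat R$ by faithful flatness. Put $\rho=1$ and
$$G(\xi)=\begin{pmatrix}1\\ \theta\,x_1^{\xi_1}x_2^{\xi_2}x_3^{\xi_3}\end{pmatrix}\begin{pmatrix}x_1&x_2\end{pmatrix}.$$
The entries lie in $R$. Property 1 holds with $I_2=\{1,2,3\}$ and the other sets empty. For $\xi\ne0$, the displayed factorization is over $R$.

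Suppose that $G(0)=(a_1,a_2)^{\mathsf T}(b_1,b_2)$ over $\hat R$. Then $a_1$ divides $x_1$ and $x_2$. These are independent modulo $\mathfrak m^2$, so $a_1$ is a unit. Hence $w=a_2b_1=a_2a_1^{-1}x_1$, a contradiction.

*Case 2: $\dim\mathfrak m/\mathfrak m^2\ge3$.* Let $x_1,x_2,x_3$ be independent in $\mathfrak m/\mathfrak m^2$. Put $\rho=2$, $z_t=x_t^{1-\xi_t}$ and
$$G(\xi)=\begin{pmatrix}0&z_3&-z_2\\-z_3&0&z_1\\z_2&-z_1&0\end{pmatrix}.$$
Property 1 holds with $I_i=\{i\}$ and $J_j=\{1,2,3\}\setminus\{j\}$. For $\xi\ne0$, this matrix of rank two has an invertible $2\times2$ submatrix, so it factors through $R^2$.

Suppose that $G(0)=BB'$ over $\hat R$, with inner dimension two. The reductions modulo $\mathfrak m$ satisfy $\bar B\bar B'=0$, so their ranks sum to at most two. The left kernel of $\bar B$ and the right kernel of $\bar B'$ are therefore nonzero, with dimensions summing to at least four. Choose non-parallel vectors $\bar u$ and $\bar v$ in them, with lifts $u$ and $v$. Then
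$$\sum_t(u\times v)_t\,x_t=uG(0)v=(uB)(B'v)\in\mathfrak m^2\hat R .$$
Since $\bar u\times\bar v\ne0$, this contradicts the independence of the $x_t$. ∎

**Proof of Lemma 18.** A linear relation between the matrices $M_w$ lies in the ideal defining the syntactic algebra, and $L$ vanishes on that ideal. This proves the first assertion.

Suppose that $f_1,\dots,f_{i-1}$ have been constructed, with sum $f$. The next idempotent has a preimage $y$ in $(1-f)\Lambda(1-f)$. The commutative algebra generated by $y$, with unit $1-f$, is module-finite over the complete local ring $\hat R$. It is thus a finite product of local rings, and the idempotents of any quotient of such a product lift. This gives $f_i$.

The images of the $f_i$ are independent direct summands of $\hat R^s$. They are free because $\hat R$ is local, and we take $s_i$ to be their ranks. ∎

**Proof of Proposition 19.** The labelling of an optimal assignment has $N+\operatorname{unsat}(\varphi)$ states. Over $K$, every $G_C(0)$ factors through $K^\rho$, which gives $s_K(L_\varphi)\le N$. Every $R$-automaton is an $\hat R$-automaton. It remains to prove the lower bound, so let $(\alpha,(M_\sigma),\beta)$ be an $\hat R$-automaton for $L_\varphi$ with $s$ states.

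*Step 1: extracting a labelling.* The $e_v$ are orthogonal idempotents in the syntactic algebra, since they are so in $\mathcal A_\varphi$. Lift them to $f_v=U_vV_v$ by Lemma 18, with inner dimensions $s_v$. Label each edge $\sigma:v\to v'$ by $V_vM_\sigma U_{v'}$, and each root $v$ by $\alpha U_v$ and $V_v\beta$. A path $\sigma_1\cdots\sigma_k$ through $v_0,\dots,v_k$, from a root to a root, then has value
$$\alpha f_{v_0}M_{\sigma_1}f_{v_1}\cdots M_{\sigma_k}f_{v_k}\beta=L_\varphi(e_{v_0}\sigma_1e_{v_1}\cdots\sigma_ke_{v_k}).$$
This is its value in $\mathcal A_\varphi$. In particular, within a clause $C$:

- **(a)** a path going up from the root to $(C,I)$ and back down has value $x(I)$;
- **(b)** a path going up to $(C,I_i)$, through $(C,*)$ by edges $i$ and $j$, and down from $(C,J_j)$, has value $x(I_i)G_C(0)_{ij}$.

*Step 2: tight clauses.* By (a), cube vertices have $s_v\ge1$. The matrix of the values (b) has a nonzero $\rho\times\rho$ minor, so $(C,*)$ has width at least $\rho$. Thus $s_v\ge n_v$ for all $v$, and at most $s-N$ vertices have $s_v>n_v$.

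Call a clause *tight* if all its vertices have $s_v=n_v$. A vertex belongs to at most $11$ clauses, so at most $11(s-N)$ clauses are not tight. We show that one assignment satisfies all tight clauses.

*Step 3: the cube of a tight clause.* Let $C$ be tight. Let $a_I\in\hat R$ be the initial weight times the weights of an ascending path from the root to $(C,I)$. Let $h_I$ be the product of the weights of a descending path and the final weight. By (a), $a_Ih_I=x(I)$ for all choices of paths. Hence $a_I$ and $h_I$ are not zero divisors and do not depend on the paths. Also $h_\emptyset$ is a unit.

Let $a$ and $b$ be the weights of the up and down edges between $I$ and $I\cup\{t\}$. Then $a_I\,ab\,h_I=x(I)x_t$, so $ab=x_t$. Since $x_t\notin\mathfrak m^2\hat R$, one of $a,b$ is a unit. So $b$ is a unit times $x_t^{\xi(I,t)}$, for a unique $\xi(I,t)\in\{0,1\}$.

Compare the two descending paths from $I\cup\{t,t'\}$ to $I$. Their weights are equal, and $x_t,x_{t'}$ are non-associate non-units. Cancelling common factors gives $\xi(I\cup\{t'\},t)=\xi(I,t)$. Thus $\xi(I,t)=\xi_t$ is independent of $I$, and
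$$h_I=c_I\,x^\xi(I)\quad\text{with }c_I\text{ a unit.}$$

Suppose that two tight clauses $C,C'$ share the vertex $(C,\{t\})$. Going up to it in $C$ and then down in either clause has value $x_t$. So $h_{\{t\}}$, and hence $\xi_t$, is the same for both. The triples $\xi$ therefore extend to one assignment of $\varphi$.

*Step 4: tight clauses are satisfied.* Let $B$ consist of the rows on the edges into $(C,*)$, and $B'$ of the columns on the edges out of it. By (b),
$$a_{I_i}(BB')_{ij}h_{J_j}=a_{I_i}h_{I_i}G_C(0)_{ij}.$$
Cancel $a_{I_i}$, apply Lemma 17(1), and cancel $x^\xi(J_j)$. This gives
$$G_C(\xi)_{ij}=c_{I_i}^{-1}(BB')_{ij}\,c_{J_j}.$$
So $G_C(\xi)$ factors through $\hat R^\rho$, and $\xi$ satisfies $C$ by Lemma 17(3). Hence $\operatorname{unsat}(\varphi)\le11(s-N)$. ∎

**Proof of Lemma 20.** Let $M_1,\dots,M_k$ be the transition matrices. Take $\ell=2k+3$ copies of the state space, indexed by $\mathbb Z/\ell$, with the initial and final vectors in copy $0$. The letter $c$ moves copy $j$ identically to copy $j+1$. The letter $a$ acts on copy $j$ by $D_j$, where
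$$(D_0,\dots,D_{\ell-1})=(I,I,0,M_1,0,M_2,0,\dots,M_k,0).$$
The value of a word over $\{a,c\}$ is either zero or the value of $L$ on a word determined by it. So $L'$ depends only on $L$, and $s_R(L')\le\ell\,s_R(L)$.

The word $\pi=acac^{\ell-1}$ acts on copy $j$ by $D_jD_{j+1}$, so it projects onto copy $0$. Hence $\pi_j=c^{\ell-j}\pi c^j$ projects onto copy $j$, and the $\pi_j$ are orthogonal idempotents in the syntactic algebra of $L'$. Conjugating $a$ by a power of $c$ gives a word $w_{j,\sigma}$ that acts on copy $j$ as the original letter $\sigma$. Therefore
$$L(\sigma_1\cdots\sigma_q)=L'\big(c^j\,\pi_j\,w_{j,\sigma_1}\pi_j\cdots w_{j,\sigma_q}\pi_j\,c^{\ell-j}\big).$$

Take any automaton $(\alpha,M_a,M_c,\beta)$ for $L'$ with $s$ states, view it over $\hat R$, and lift the $\pi_j$ to $U_jV_j$ by Lemma 18. For each $j$, the automaton
$$\big(\alpha M_c^jU_j,\ (V_jM_{w_{j,\sigma}}U_j)_\sigma,\ V_jM_c^{\ell-j}\beta\big)$$
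computes $L$ with $s_j$ states. Hence $s\ge\sum_js_j\ge\ell\,s_{\hat R}(L)$. ∎

**Proof of Theorem 3.** Consider 3CNF formulas with exactly three literals per clause and exactly five occurrences of each variable. For some $\delta>0$, it is NP-hard to distinguish satisfiable such formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses [18].

Let $\psi$ be such a formula, with $\mu$ clauses and hence $3\mu/5$ variables. Replace each variable by three copies of types $1,2,3$, using the copy of type $t$ in position $t$ of a clause. For each variable, add the six clauses that exclude the non-constant assignments of its copies. The result $\varphi$ is typed and has at most $5\mu$ clauses, so $N\le50\mu$.

If $\psi$ is satisfiable, so is $\varphi$. In general, reading off the copies of type $1$ shows that $\operatorname{unsat}(\psi)\le5\operatorname{unsat}(\varphi)$.

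Apply Lemma 20 to $\mathcal A_\varphi$. By Proposition 19, $s_R(L')=\ell N$ in the satisfiable case. In the other case,
$$s_R(L')\ge\ell\Big(N+\frac{\delta\mu}{55}\Big)\ge\Big(1+\frac{\delta}{2750}\Big)\ell N .$$
So $\gamma=\delta/3000$ suffices, with $\ell N$ as the integer in the statement. ∎

**Proof of Corollary 4.** For item 1, one direction is Corollary 10. For the other, let $\varphi$ consist of $j$ disjoint copies of all eight clauses on three variables. Then $\operatorname{unsat}(\varphi)=j$, and Proposition 19 gives $s_R(L_\varphi)-s_K(L_\varphi)\ge j/11$, which is unbounded.

For item 2, one direction is Theorem 2. Conversely, suppose that $R$ is not regular of dimension at most two and has such a learner. Run it on an instance of Theorem 3 and simulate the teacher. Value queries are answered by evaluation. Equivalence queries are answered by the classical algorithm over $K$ [17], which takes polynomial time by Lemma 5. Its counterexamples are shorter than the total number of states of the two automata compared, so their length is polynomially bounded in the size of the instance.

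The simulation thus finds in polynomial time an automaton with $s_R(L)+O(1)$ states. For all sufficiently large formulas this separates the two cases of Theorem 3, so $\mathsf P=\mathsf{NP}$. ∎
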